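# CHOOSING THE ACQUISITION POLICY FOR AN IMAGE-ONLY CLASSIFIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An acquisition policy can help an image-only classifier through retraining alone, while leaving the risk of the current classifier unchanged. We study the joint choice of policy and classifier. Each metadata group receives a mixture of two incremental interventions whose assignment probabilities differ by a factor of at most $\kappa$, and improvement is measured from the equal mixture. Put $\alpha_\kappa=4/\{\pi(1+\kappa)\}$. For Brier loss over any closed linear space of predictors, and for log loss over all predictors, rounding one semidefinite program attains at least $0.918\,\alpha_\kappa$ of the optimal improvement in expectation. It attains $\alpha_\kappa$ when no policy changes the risk of the baseline classifier. Any larger constant ratio is NP-hard even in that case, with two classes and a known finite distribution. For classification error, and for logistic heads, every positive constant ratio is NP-hard. For Brier-trained linear heads with bounded, nondegenerate features, the guarantee extends to learning from historical records under exchangeability and missing-at-random labels, up to sampling error and products of nuisance errors.

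## 1 INTRODUCTION

A hospital network with two scanners can decide where each kind of specimen is sent, and can retrain its classifier afterwards. If the classifier sees only the image, these routing decisions interact. An appearance is informative when the groups that produce it agree on what it means. The best scanner for one group therefore depends on the routing of all the others, and the errors of the current classifier need not indicate which routing is best.

Anonymous (2026) show how to learn an image-only classifier from historical data for a prespecified change of policy. They model the change by an incremental intervention, which multiplies assignment odds (Kennedy, 2019). We take up the decision that comes before theirs: which change should be planned? Their identification argument gives the risk of every policy–classifier pair. The remaining obstacle is the search, because the risk after retraining is concave in the policy and there are exponentially many extreme policies.

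Policy learning, including its incremental version, optimizes a fixed outcome (Athey & Wager, 2021; Zhao et al., 2024). Iqbal & Rainforth (2026) design image acquisition for a frozen classifier. In active feature acquisition, the predictor is told which measurements were taken (Meng et al., 2026). In performative prediction, the distribution responds to the predictor and is not chosen separately (Perdomo et al., 2020). Our problem is closer to a team decision problem in which one agent sees the metadata and another sees the image. Exact optimization in such problems has long been known to be hard (Papadimitriou & Tsitsiklis, 1986).

The closest mathematical results concern maximizing a positive semidefinite quadratic form over a cube. The ratio $2/\pi$ is attainable (Rietz, 1974; Nesterov, 1998; Alon & Naor, 2006). It is optimal under the unique games conjecture (Khot & Naor, 2009), and in fact unless $\mathrm P=\mathrm{NP}$ (Briët et al., 2017). This is the special case of our Brier problem in which the policy changes neither the image distribution nor the risk of the baseline classifier. In general, a policy also changes how much an informative appearance is diluted by uninformative records. The objective is then not quadratic, and the threshold changes.

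We make three contributions. First, we give an algorithm for Brier loss over linear spaces and for unrestricted log loss, with a ratio independent of the numbers of groups, images and classes (Theorem 1). Second, we prove that this ratio is optimal when all improvement comes from retraining, and within 9% of optimal in general, unless $\mathrm{NP}=\mathrm{RP}$. The same reduction excludes every constant ratio for classification error and for logistic heads (Theorems 3 and 4). Third, we transfer the Brier guarantee for bounded, nondegenerate linear features to historical records with selectively observed labels (Theorem 2).

## 2 JOINT TARGET AND IDENTIFICATION

Write $C$ for the metadata, $A\in\{0,1\}$ for the acquisition environment, and $H$ for the image. The class $Y$ takes $K$ values and has one-hot encoding $\mathbf Y$. Let $H^a$ be the potential images, $P$ the historical law, and $\pi_0(c)=P(A=1\mid C=c)$.

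**Assumption 1** (Consistency and exchangeability). $H=H^A$, and $(H^a,Y)\perp A\mid C$ for each $a$.

Under this assumption, a policy $q$ that stays within the historical support induces a law with density $q(A\mid C)/P(A\mid C)$ relative to $P$. For the odds multiplier $\delta$, this density is
$$w_\delta=\delta^A/d_\delta(C),\qquad d_\delta=1+(\delta-1)\pi_0$$
(Anonymous, 2026, Proposition 1 and Equation (2)).

**Policies.** Fix multipliers $0<\delta_-<\delta_+$, with weights $w_-,w_+$, and a grouping $g(C)\in\{1,\dots,m\}$. The policy $s\in[-1,1]^m$ uses $\delta_+$ in group $j$ with probability $(1+s_j)/2$, and $\delta_-$ otherwise. Let $\bar P$ and $\bar{\mathbb E}$ refer to the midpoint policy $s=0$. Then
$$\frac{dP_s}{d\bar P}=1+\xi_s,\qquad \xi_s=s_{g(C)}\frac{w_+-w_-}{w_++w_-}. \tag{1}$$
Let $\kappa\le\delta_+/\delta_-$ be a known bound with $\kappa^{-1}\le w_+/w_-\le\kappa$. The choice $\kappa=\delta_+/\delta_-$ is always valid. It follows that
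$$|\xi_s|\le\theta:=\frac{\kappa-1}{\kappa+1}.$$
If $\pi_0\equiv1/2$ and $\delta_\pm=\kappa^{\pm1}$, then $\kappa$ is such a bound and the midpoint is the historical policy.

**Objective.** For a loss $\ell$ and a class $\mathcal F$ of image-only predictors, define
$$\mathcal R_s(f)=\mathbb E_s\,\ell\{f(H),Y\},\qquad V(s)=\inf_{\mathcal F}\mathcal R_0-\inf_{\mathcal F}\mathcal R_s,\qquad \mathrm{OPT}=\max_sV(s).$$
An algorithm has *ratio* $\alpha$ if its output satisfies $\mathbb EV(\hat s)\ge\alpha\,\mathrm{OPT}$. The same ratio then holds for improvement measured from any larger baseline risk, such as the worst-case risk of the policy-set minimax classifier.

Let $\bar f$ minimize $\mathcal R_0$. The improvement splits as $V=D+G$, where
$$D(s)=\mathcal R_0(\bar f)-\mathcal R_s(\bar f),\qquad G(s)=\mathcal R_s(\bar f)-\inf_{\mathcal F}\mathcal R_s\ge0.$$
The *direct gain* $D$ is linear and can be maximized one group at a time. The *retraining gain* $G$ couples the groups.

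For example, take two equally likely groups, with $A$ and $Y\in\{\pm1\}$ uniform and independent within each. Let $H=(2A-1)Y$ in the first group and $H=-(2A-1)Y$ in the second, and let $\delta_\pm=\kappa^{\pm1}$. The image is uniform under every policy, and $\mathbb E_s(Y\mid H)=\theta(s_1-s_2)H/2$. Under Brier loss with all predictors allowed,
$$D\equiv0,\qquad V(s)=\theta^2(s_1-s_2)^2/8.$$
A common multiplier achieves nothing, and the current classifier has the same risk in both environments. Opposite multipliers nevertheless lower the risk by $\theta^2/2$.

## 3 POLICY SELECTION WITH RETRAINING

The positive results cover two settings.

- **(B)** The loss is $\|f(H)-\mathbf Y\|_2^2$, and $\mathcal F$ is a closed linear space of square-integrable functions of $H$. Examples are linear heads on frozen features and the space of all predictors.
- **(L)** The loss is $-\log f_Y(H)$, and $\mathcal F$ contains all simplex-valued predictors.

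In (B), projecting the final predictions onto the simplex can only lower their loss.

The definitions of $D$, $G$ and $V$ apply to any law $(1+\xi)\bar P$. We use the argument $\xi$ in that case. The next result describes opposite policy changes by a single measure.

**Proposition 1.** *In settings (B) and (L), there is a positive semidefinite quadratic form $Q$ with the following property. For each bounded $\xi$ with $\bar{\mathbb E}\xi=0$, there is a nonnegative measure $\omega_\xi$ on $[\inf\xi,\sup\xi]$ of total mass $Q(\xi)$. The measure $\omega_{-\xi}$ is the reflection of $\omega_\xi$, and*
$$G(\xi)=\int\frac{\omega_\xi(du)}{1+u}\qquad\text{whenever }\inf\xi>-1. \tag{2}$$
*In (B), $Q(\xi)=\|\Pi\{\xi(\mathbf Y-\bar f)\}\|^2$, where $\Pi$ is the $L_2(\bar P)$ projection onto $\mathcal F$. Moreover, $G(\xi)=Q(\xi)$ if $\bar{\mathbb E}(\xi\mid H)=0$. In (L),*
$$Q(\xi)=\tfrac12\bar{\mathbb E}\{\bar{\mathbb E}(\xi\mid H,Y)-\bar{\mathbb E}(\xi\mid H)\}^2.$$

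### 3.1 Selection with precomputed regressions

Write $D(s)=\mathbf d^Ts$ and $Q(\xi_s)=s^T\mathbf Qs$. In (B), $\mathbf Q$ is the Gram matrix of $m$ regressions of weighted residuals on the image, one per group. These regressions are fitted once, before any policy is compared.

**Relaxation.** We solve
$$U=\max\Big\{\mathbf d^Tx+\frac{\langle\mathbf Q,X\rangle}{1-\theta}\;:\;X\succeq xx^T,\ X_{jj}=1\text{ for all }j\Big\}. \tag{3}$$
Equation (2) gives $G(s)\le s^T\mathbf Qs/(1-\theta)$. Taking $x=s$ and $X=ss^T+\operatorname{diag}(1-s_j^2)$ shows that $U\ge\mathrm{OPT}$. The program therefore also certifies how much any policy could gain.

**Rounding.** Put $\gamma=\sqrt{2/\pi}$. We combine Rietz's argument with shifted Gaussian thresholds, as used for cardinality constraints by Raghavendra & Tan (2012) and Austrin et al. (2016).

**Proposition 2.** *For each feasible $(x,X)$, one can efficiently sample $S\in[-1,1]^m$ with*
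$$\mathbb ES=\gamma x,\qquad \mathbb ESS^T\succeq\gamma^2X.$$

**Random reversal.** For a parameter $t\in[0,1]$, return $\hat s=S$ with probability $(1+t)/2$, and $\hat s=-S$ otherwise. Then retrain under $\hat s$. The reversal limits dilution: wherever $S$ enlarges the denominator in (2), $-S$ shrinks it. A positive $t$ retains part of the direct gain.

Because $V$ is convex, $\hat s$ can be randomly rounded to $\{\pm1\}^m$, preserving its mean, without lowering $\mathbb EV$. For an explicit finite model, the whole procedure runs in polynomial time, up to exponentially small numerical error.

### 3.2 Approximation guarantee

Define
$$\alpha_\kappa=\gamma^2(1-\theta)=\frac4{\pi(1+\kappa)},\qquad \frac1{\rho_\kappa}=1+\max_{0\le u\le\theta}\{\gamma(1-\theta)u-u^2\}. \tag{4}$$

**Theorem 1.** *Under Assumption 1, the following hold in settings (B) and (L).*

1. *With $t=\rho_\kappa\gamma(1-\theta)$, the algorithm has ratio $\rho_\kappa\alpha_\kappa$. Here $\rho_\kappa>0.918$, and $\rho_\kappa\to1$ both as $\kappa\to1$ and as $\kappa\to\infty$.*
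2. *With $t=0$ and $\mathbf d$ omitted from (3), $\mathbb EV(\hat s)\ge\alpha_\kappa\max_sG(s)$. In particular, the ratio is $\alpha_\kappa$ when $D\equiv0$.*
3. *In (B), if the law of $H$ is the same for all $s$, the ratio $2/\pi$ is attainable for every $\kappa$. If also $\theta<\gamma$, one can sample a policy in the wider cube $\sqrt{\pi/2}\,[-1,1]^m$ whose expected improvement is at least $\mathrm{OPT}$.*

A constant ratio is also available relative to the historical policy, with arbitrary propensities and any number of environments.

**Corollary 1.** *Suppose that $C$ and $A$ take finitely many values and that Assumption 1 holds. Allow all policies on the historical support that change the odds between any two environments, within each stratum, by a factor of at most $\Delta>1$. In settings (B) and (L), a fraction*
$$(\Delta+\pi\Delta^3/2)^{-1}$$
*of the optimal improvement over the historical policy is attainable in expectation. For explicit finite models this takes polynomial time.*

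### 3.3 Learning from historical records

Let $R$ indicate that the label is recorded.

**Assumption 2** (Label observation). $R\perp Y\mid(A,C,H)$, and $e_0=P(R=1\mid A,C,H)>0$.

Consider (B) with predictors $\beta^T\phi(H)$, where $\|\phi\|_2\le B$ and $\bar{\mathbb E}\phi\phi^T\succeq I$. Put
$$\mu_0=\mathbb E(\mathbf Y\mid A,C,H),\qquad T=\phi\,(\phi^T,\mathbf Y^T),\qquad M_\pm(C)=\mathbb E(w_\pm T\mid C).$$
On independent data, fit $\hat\pi\in[0,1]$, $\hat e\in[\epsilon,1]$, a simplex-valued $\hat\mu$, and $\hat M_\pm$ with Frobenius norm at most $2B^2$. Let $r_\pi,r_e,r_\mu,r_M$ bound their $L_2(P)$ errors, in the Euclidean or Frobenius norm.

Form $\hat w_\pm$ from $\hat\pi$. Form $\hat T$ by replacing $\mathbf Y$ with $\hat\mu+R(\mathbf Y-\hat\mu)/\hat e$. We apply the corrected score of Anonymous (2026) to each entry, averaging over $n$ independent records:
$$\Xi_\pm=\hat w_\pm\hat T+(1-\hat w_\pm)\hat M_\pm,\qquad (\hat\Sigma_s,\hat b_s)=P_n\Big[\frac{1+s_{g(C)}}2\,\Xi_++\frac{1-s_{g(C)}}2\,\Xi_-\Big]. \tag{5}$$
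Symmetrize $\hat\Sigma_s$. Compute $\mathbf d$ and $\mathbf Q$ from these moments (Appendix C), select $\hat s$ as in Theorem 1(1), and let $\hat f$ have coefficients $\hat\Sigma_{\hat s}^{-1}\hat b_{\hat s}$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and the conditions of this subsection hold. For $z\ge1$, put*
$$\eta=\sqrt{(m+z)/n}+r_\pi r_M+r_er_\mu.$$
*There are $c_1,c_2>0$, depending only on $\delta_\pm,B,\epsilon$, such that if $\eta\le c_1$, then with probability at least $1-e^{-z}$,*
$$\mathcal R_0(\bar f)-\mathbb E\,\mathcal R_{\hat s}(\hat f)\ \ge\ \rho_\kappa\alpha_\kappa\,\mathrm{OPT}-c_2\eta .$$
*The expectation is over the algorithm's randomness.*

The estimates in (5) need not be the moments of a probability law, so signed corrections are allowed. If $\hat M_\pm$ is assembled from environment-specific regressions and $\hat\pi$, then $r_M$ includes a term of order $r_\pi$.

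## 4 LIMITS OF EFFICIENT SELECTION

Fix a rational $\kappa>1$. Call a model *balanced* if it satisfies three conditions:

- It is given by a finite rational probability table, with $K=2$ and $g(C)=C$.
- The variables $C,A,Y$ are mutually independent, and $A$ and $Y$ are uniform.
- The multipliers are $\delta_\pm=\kappa^{\pm1}$.

Such a model has no confounding, missing labels or estimation error, and its midpoint is the historical policy. Its metadata are independent of the class, so the choice of environment cannot leak the label.

**Theorem 3.** *Fix $\varepsilon>0$. On balanced models with $D\equiv0$ and unrestricted predictors, attaining the ratio $\alpha_\kappa+\varepsilon$ is NP-hard, for both Brier loss and log loss.*

*For Brier loss with a policy-invariant image law, the ratio $2/\pi+\varepsilon$ is NP-hard. If $\theta<\gamma$, it is also NP-hard in that case to match $\mathrm{OPT}$ using a cube widened by any fixed factor less than $\sqrt{\pi/2}$.*

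Thus $\alpha_\kappa$ is the exact threshold when all improvement comes from retraining. The policy-invariant statements express the theorem of Briët et al. (2017) in the acquisition model. The additional factor $2/(1+\kappa)$ in the first statement needs a stronger reduction.

**Theorem 4.** *On balanced models with a policy-invariant image law, attaining any fixed positive ratio is NP-hard for each of the following:*

1. *classification error with unrestricted classifiers;*
2. *log loss with logistic heads $P(Y=y\mid H)\propto\exp\{y\beta^T\phi(H)\}$, $y=\pm1$, where the feature map is part of the input.*

Both theorems also exclude randomized polynomial-time algorithms unless $\mathrm{NP}=\mathrm{RP}$.

They follow from one construction. In a positive instance, some policy concentrates the class signal on a few appearances and can simultaneously remove the records that dilute them. In a negative instance, every policy spreads the signal thinly. Brier loss and unrestricted log loss still profit from a thinly spread signal. Classification error and logistic heads can be made to ignore it.

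## 5 DISCUSSION AND LIMITATIONS

**Choice of loss.** Anonymous (2026) use Brier loss partly because it tolerates signed pseudo-outcomes. Theorems 1 and 4 give a separate reason. On frozen features, the policy can be chosen within a constant ratio for a Brier-trained linear head, whereas this is NP-hard for a logistic head.

**What remains open.** With nonzero direct gains, the threshold lies between $\rho_\kappa\alpha_\kappa$ and $\alpha_\kappa$; we have not determined it exactly. Nor have we shown that the dependence on $\Delta$ in Corollary 1 is optimal.

The lower bounds are worst-case statements with a growing number of groups. When there are few groups, the extreme policies can be enumerated. The positive results do not cover capacity constraints, constrained heads or end-to-end network training. We report no experiments.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

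## A REPRESENTATION OF THE RETRAINING GAIN

We prove Proposition 1 separately in the two settings.

**Brier loss.** Here $\bar f=\Pi\mathbf Y$. Put $y_\xi=\Pi\{\xi(\mathbf Y-\bar f)\}$, and define $N_\xi k=\Pi(\xi k)$ for $k\in\mathcal F$. The operator $N_\xi$ is self-adjoint, with spectrum in $[\inf\xi,\sup\xi]$. Since $\mathbf Y-\bar f$ is orthogonal to $\mathcal F$,
$$\bar{\mathbb E}\big[(1+\xi)\{\|\bar f-\mathbf Y\|_2^2-\|\bar f+k-\mathbf Y\|_2^2\}\big]=2\langle k,y_\xi\rangle-\langle k,(I+N_\xi)k\rangle .$$
Maximizing over $k$ gives $G(\xi)=\langle y_\xi,(I+N_\xi)^{-1}y_\xi\rangle$.

Let $\omega_\xi$ be the spectral measure of $N_\xi$ at $y_\xi$. It has mass $\|y_\xi\|^2$ and satisfies (2). Replacing $\xi$ by $-\xi$ negates both $y_\xi$ and $N_\xi$, which reflects the measure. If $\bar{\mathbb E}(\xi\mid H)=0$, then $N_\xi=0$ and $G=Q$.

**Log loss.** Put $v=\bar{\mathbb E}(\xi\mid H,Y)$ and $\bar v=\bar{\mathbb E}(\xi\mid H)$. The posterior probability of the observed class changes by the factor $(1+v)/(1+\bar v)$. With $\varphi(u)=(1+u)\log(1+u)$,
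$$G(\xi)=\bar{\mathbb E}\Big[(1+v)\log\frac{1+v}{1+\bar v}\Big]=\bar{\mathbb E}\{\varphi(v)-\varphi(\bar v)\}.$$
Expand $\varphi$ at $\bar v$. The linear term has conditional mean zero given $H$, and $\varphi''(u)=1/(1+u)$. Hence
$$G(\xi)=\bar{\mathbb E}\int_0^1\frac{(1-r)(v-\bar v)^2}{1+\bar v+r(v-\bar v)}\,dr .$$
Let $\omega_\xi$ be the image of the measure $(1-r)(v-\bar v)^2\,dr\,d\bar P$ under the map $\bar v+r(v-\bar v)$. It has the stated mass, support and reflection property. □

## B ROUNDING AND THE APPROXIMATION BOUND

**Proof of Proposition 2.** Put $\sigma_j=(1-x_j^2)^{1/2}$. Draw a centered Gaussian vector $Z$ with unit variances and
$$\sigma_j\sigma_l\,\mathbb EZ_jZ_l=X_{jl}-x_jx_l.$$
Coordinates with $\sigma_j=0$ may be drawn independently.

Let $J(\tau)=\int_0^\tau e^{-z^2/2}dz$, and solve $J(\tau_j)=x_j$. A solution exists because $J(\infty)=\sqrt{\pi/2}>1$. The variable $W_j=\operatorname{sign}(Z_j+\tau_j)$ satisfies
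$$\mathbb EW_j=\gamma x_j,\qquad \mathbb EW_jZ_j=\gamma e^{-\tau_j^2/2}.$$
For $\tau\ge0$ we have $J(\tau)\ge\tau e^{-\tau^2/2}$, so $(J^2)'(\tau)\ge2\tau e^{-\tau^2}$. Integration and symmetry give $J(\tau)^2\ge1-e^{-\tau^2}$ for all $\tau$. Therefore $\lambda_j=\sigma_je^{\tau_j^2/2}$ lies in $[0,1]$.

Set
$$S_j=\lambda_jW_j+(1-\lambda_j)\gamma x_j\in[-1,1].$$
The remainder $E_j=S_j-\gamma x_j-\gamma\sigma_jZ_j$ is a centered function of $Z_j$ that is uncorrelated with $Z_j$. Since $\mathbb E(Z_l\mid Z_j)$ is a multiple of $Z_j$, it is uncorrelated with every $Z_l$. Thus $\mathbb ES=\gamma x$ and $\mathbb ESS^T=\gamma^2X+\operatorname{Cov}(E)$. □

**Proof of Theorem 1.** Write $\rho=\rho_\kappa$. Definition (4) gives $\rho\{1+\gamma(1-\theta)u-u^2\}\le1$ for $|u|\le\theta$. For $t=\rho\gamma(1-\theta)$, this is equivalent to
$$\frac{1+t}{2(1+u)}+\frac{1-t}{2(1-u)}=\frac{1-tu}{1-u^2}\ge\rho .$$
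Integrate against $\omega_{\xi_s}$ and add the direct gains. For every $s$ in the cube,
$$\frac{1+t}2V(s)+\frac{1-t}2V(-s)\ge t\,\mathbf d^Ts+\rho\,s^T\mathbf Qs. \tag{6}$$
Proposition 2 and $\mathbf Q\succeq0$ now give
$$\mathbb EV(\hat s)\ge t\gamma\,\mathbf d^Tx+\rho\gamma^2\langle\mathbf Q,X\rangle=\rho\alpha_\kappa U\ge\rho\alpha_\kappa\,\mathrm{OPT}. \tag{7}$$

For $0\le u\le\theta$,
$$\gamma(1-\theta)u-u^2\le\gamma u-(1+\gamma)u^2\le\frac{\gamma^2}{4(1+\gamma)}<0.0886,$$
so $\rho>0.918$. The left side is also at most $\min\{\gamma\theta,\gamma^2(1-\theta)^2/4\}$, which gives both limits. This proves part 1.

For $t=0$, inequality (6) holds with $1$ in place of $\rho$. The value of (3) with $\mathbf d$ omitted is at least $\max_sG(s)$. The calculation in (7) then proves part 2.

In part 3, $V(s)=\mathbf d^Ts+s^T\mathbf Qs$ exactly. Applying (3), (6) and (7) with $\theta$ replaced by zero gives the ratio $\gamma^2$. If the original $\theta$ is less than $\gamma$, the densities in (1) remain positive on the cube widened by $1/\gamma$. They have conditional mean one given $C$, so they define policies. Finally,
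$$\mathbb EV(S/\gamma)\ge\mathbf d^Tx+\langle\mathbf Q,X\rangle\ge\mathrm{OPT}.\qquad□$$

**Proof of Corollary 1.** Apply Proposition 1 with $P$ as the reference law. For an array $s_{c,a}\in[-1,1]$, define
$$\xi_s=\frac{\Delta-1}{2\Delta}\{s_{C,A}-\mathbb E(s_{C,A}\mid C)\}.$$
Within a stratum, $1+\xi_s$ is at least $1/\Delta$ and varies by at most $(\Delta-1)/\Delta$. The ratio of any two of its values is therefore at most $\Delta$, so it is the weight of an allowed policy.

Conversely, an allowed weight $w$ has conditional mean one. It is therefore at least $1/\Delta$ and varies by at most $\Delta-1$ within each stratum. Hence $w=1+\Delta\xi_s$ for some $s$ in the cube.

Put $D^*=\max_sD(\xi_s)$ and $Q^*=\max_sQ(\xi_s)$. By (2), every allowed policy improves the risk by at most $\Delta D^*+\Delta^3Q^*$. The maximizer of $D(\xi_s)$ gains at least $D^*$. The rounding in Theorem 1(2) gains at least $\gamma^2Q^*$ in expectation. Choose between these two policies with probabilities proportional to $\Delta$ and $\pi\Delta^3/2$. □

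## C SELECTION FROM CORRECTED MOMENTS

We prove Theorem 2. Condition on the fitted functions. All implied constants depend only on $\delta_\pm,B,\epsilon$.

For either multiplier, $\hat w=w\,d/\hat d$ and $\mathbb E(w\mid C)=1$. Therefore
$$\mathbb E(\Xi\mid C)-M=(1-d/\hat d)(\hat M-M)+\mathbb E\{\hat w(\hat T-T)\mid C\}.$$
Here $|1-d/\hat d|=O(|\hat\pi-\pi_0|)$. Assumption 2 gives
$$\mathbb E(\hat T-T\mid A,C,H)=\phi\,\Big(0,\ \frac{\hat e-e_0}{\hat e}(\hat\mu-\mu_0)^T\Big).$$
By Cauchy–Schwarz, (5) estimates $(\Sigma_s,b_s)=\mathbb E_sT$ with bias $O(r_\pi r_M+r_er_\mu)$, uniformly in $s$.

At each vertex $s$, (5) averages independent matrices of bounded Frobenius norm. The expected norm of its centered error is $O(n^{-1/2})$. Bounded differences and a union bound over the $2^m$ vertices give an error of $O(\sqrt{(m+z)/n})$ with probability at least $1-e^{-z}$. The error is affine in $s$, so the bound extends to the cube. On this event, all moment errors are $O(\eta)$.

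With $\bar\beta=\Sigma_0^{-1}b_0$, Proposition 1 gives
$$\mathbf d^Ts=2\langle\bar\beta,b_s-b_0\rangle-\langle\bar\beta,(\Sigma_s-\Sigma_0)\bar\beta\rangle,\qquad s^T\mathbf Qs=\|\Sigma_0^{-1/2}(b_s-\Sigma_s\bar\beta)\|_F^2.$$
Define $\hat{\mathbf d}$ and $\hat{\mathbf Q}$ by substituting the estimated moments. The matrix inside the estimated norm is affine in $s$ and vanishes at zero. It therefore defines a quadratic form with $\hat{\mathbf Q}\succeq0$.

We have $\Sigma_s\succeq(1-\theta)I$. For small $c_1$, all the inverses exist and all these expressions are Lipschitz in the moments. The two estimated forms thus have error $O(\eta)$ uniformly on the cube. In particular, the estimated program has value $\hat U\ge\mathrm{OPT}-O(\eta)$.

Apply (6) to the true model and Proposition 2 to the estimated program:
$$\mathbb EV(\hat s)\ge\mathbb E\{t\,\hat{\mathbf d}^TS+\rho_\kappa S^T\hat{\mathbf Q}S\}-O(\eta)\ge\rho_\kappa\alpha_\kappa\hat U-O(\eta).$$
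Finally, $\hat\Sigma_s^{-1}\hat b_s$ is within $O(\eta)$ of the optimal coefficients for every $s$. Using it adds $O(\eta^2)$ to the risk. □

## D CONCENTRATED AND DIFFUSE SIGNALS

**Proposition 3.** *For every rational $\varepsilon\in(0,1/4)$ there are integers $B,N\ge1$ for which the following problem is NP-hard. The input consists of nonnegative rational weights $\nu_h$ with sum $N$, and rational linear forms $a_h,b_h$ satisfying $|a_h|\le1$ and $|b_h|\le B$ on $[-1,1]^m$. One must distinguish two cases.*

- **Yes.** *Some $s$ has $a_h(s)\in\{0,1\}$ for all $h$, with $\sum_h\nu_ha_h=1$ and $\sum_h\nu_h(b_h-a_h)^2\le\varepsilon$.*
- **No.** *Every $s$ satisfies*
$$\sum_h\nu_hb_h^2\le\frac2\pi+\varepsilon,\qquad \sum_h\nu_hb_h^2\,\mathbf 1\{\max(|a_h|,|b_h|)>\varepsilon\}\le\varepsilon. \tag{8}$$

The use of degree-one Fourier coefficients follows Guruswami et al. (2016) and Briët et al. (2017), who impose consistency through a linear subspace. The second inequality in (8) also requires control on small exceptional sets of vertices. We obtain this control from a bounded-degree polynomial of a consistency operator. Two-to-one constraints allow its degree to be fixed before the soundness of the game is chosen.

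### D.1 Two cited results

**The 2-to-1 games theorem.** A 2-to-1 game is a bipartite graph with a probability distribution on its edges. Each edge carries an at most two-to-one map from left labels to right labels. The value of the game is the largest probability, over labelings, that the edge maps its left label to its right label. For every $\zeta>0$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$, with alphabet sizes depending only on $\zeta$ (Dinur et al., 2018; Barak et al., 2019; Khot et al., 2023).

**Normal approximation.** The Wasserstein Berry–Esseen inequality (Chen et al., 2011) implies the following. There is a universal $c_0$ such that, for uniform $x\in\{\pm1\}^N$ and all $c\in\mathbb R^N$,
$$\mathbb E|\langle c,x\rangle|\le\gamma\|c\|_2+c_0\|c\|_\infty. \tag{9}$$

### D.2 Construction

Given a game, draw a right vertex from its marginal law and two conditionally independent incident edges. Write $(v,p)$ and $(v',p')$ for their left endpoints and maps. These two pairs are exchangeable, and the following hold.

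- **(a)** In a positive instance, some labeling $\lambda$ has $p(\lambda(v))=p'(\lambda(v'))$ with probability at least $1-2\zeta$.
- **(b)** In a negative instance, any two labelings $\lambda,\lambda'$ have $p(\lambda(v))=p'(\lambda'(v'))$ with probability at most $\zeta$.

For (b), regard $p'(\lambda'(v'))$ as a randomized label of the right vertex.

We next smooth the game, following Khot (2002). Replace vertices and labels by $L$-tuples. At one uniformly chosen position, draw $(v,p,v',p')$ as above. At each other position, give both tuples the same independently drawn vertex and use the identity map.

Exchangeability, the two-to-one property and (a) persist. Property (b) follows by conditioning on the chosen position and the other vertices. Given the first tuple, the chosen position is still uniform. Two distinct labels can collide only if they differ at that position alone. Keeping the notation $(v,p,v',p')$ for the new game, we obtain:

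- **(c)** For distinct labels $i,j$, $\Pr\{p(i)=p(j)\mid v\}\le1/L$.

Let $N$ be the new alphabet size. Equip arrays $c=(c_v)$, $c_v\in\mathbb R^N$, with the norm $\|c\|^2=\mathbb E_v\|c_v\|_2^2$. Define $(p_*c_v)_l=\sum_{i:p(i)=l}c_{v,i}$, so that $\|p_*\|\le\sqrt2$. Put
$$(\mathcal Lc)_v=\tfrac14\mathbb E\{p_*^T(p_*c_v-p'_*c_{v'})\mid v\}.$$
By exchangeability, $\mathcal L$ is self-adjoint and
$$\langle c,\mathcal Lc\rangle=\tfrac18\mathbb E\|p_*c_v-p'_*c_{v'}\|_2^2. \tag{10}$$
Consequently $0\preceq\mathcal L\preceq I$. The definition also gives $\max_v\|(\mathcal Lc)_v\|_2\le\max_v\|c_v\|_2$.

Introduce a variable $s_{v,x}$ for every vertex $v$ and every $x\in\{\pm1\}^N$. For $h=(v,i)$ and an integer $r$ chosen below, set
$$\nu_h=\Pr(v),\qquad a_{v,i}=\mathbb E_x(s_{v,x}x_i),\qquad b=(I-\mathcal L)^ra.$$
Bessel's inequality gives $\|a_v\|_2\le1$, and hence $\|b_v\|_2\le B:=2^r$. For fixed $r,L,\zeta$, the construction takes polynomial time.

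### D.3 Proof of Proposition 3

**Completeness.** Take $s_{v,x}=x_{\lambda(v)}$, with $\lambda$ as in (a). Then $a_v$ is the indicator of $\lambda(v)$, so $\sum_h\nu_ha_h=1$. By (10), $\langle a,\mathcal La\rangle\le\zeta/2$. Since $\{1-(1-u)^r\}^2\le ru$ on $[0,1]$,
$$\|b-a\|^2\le r\zeta/2. \tag{11}$$

**Large coordinates in a negative instance.** Fix $s$ and a threshold $\eta>0$. Let $c$ be either $b$ or $b'=(I-\mathcal L)^{2r}a$. Then $\|c_v\|_2\le M:=4^r$. Also $\langle c,\mathcal Lc\rangle\le1/(2r)$, because $u(1-u)^{2r}\le1/(2r)$ on $[0,1]$.

Each list $\mathcal S_v=\{i:|c_{v,i}|>\eta/8\}$ has size at most $k=64M^2/\eta^2$. Let $\mathcal E$ be the event that $p(\mathcal S_v)$ meets $p'(\mathcal S_{v'})$. Drawing two independent labelings uniformly from the lists and using (b) shows that $\Pr(\mathcal E)\le k^2\zeta$.

Call a coordinate $i$ with $|c_{v,i}|>\eta$ *isolated* if $\mathcal E$ fails and no other member of $\mathcal S_v$ has image $p(i)$. For an isolated $i$, coordinate $p(i)$ of $p_*c_v-p'_*c_{v'}$ consists of $c_{v,i}$ and at most three other terms. Each of those has magnitude at most $\eta/8$, so the coordinate has magnitude at least $|c_{v,i}|/2$.

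Distinct isolated coordinates have distinct images under $p$. By (10), their expected sum of squares is therefore at most $32\langle c,\mathcal Lc\rangle\le16/r$. By (c) and the bound on $\Pr(\mathcal E)$, the other large coordinates contribute at most $M^2(k/L+k^2\zeta)$. Thus
$$\mathbb E_v\sum_ic_{v,i}^2\,\mathbf 1\{|c_{v,i}|>\eta\}\le\frac{16}r+M^2\Big(\frac kL+k^2\zeta\Big). \tag{12}$$

Given $\eta$, first choose $r\ge32/\eta^2$. Then choose $L$ large and $\zeta$ small so that (12) is at most $\eta^2$ and (11) is at most $\varepsilon$.

**Soundness.** Split each $b'_v$ into coordinates of magnitude at most $\eta$ and the rest. Apply (9) to the first part, and Cauchy–Schwarz with (12) to the second:
$$\|b\|^2=\langle b',a\rangle\le\mathbb E_v\mathbb E_x|\langle b'_v,x\rangle|\le\gamma\|b'\|+(c_0+1)\eta .$$
Since $\gamma\|b'\|\le\gamma\|b\|\le(\gamma^2+\|b\|^2)/2$, it follows that
$$\|b\|^2\le\gamma^2+2(c_0+1)\eta.$$

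At each vertex, at most $\varepsilon^{-2}$ coordinates have $|a_{v,i}|>\varepsilon$. For $\eta\le\varepsilon$, (12) therefore bounds the second sum in (8) by $\eta^2+\eta^2/\varepsilon^2$. Choosing $\eta$ small enough in terms of $\varepsilon$ proves both inequalities. □

## E HARD ACQUISITION MODELS

In this appendix, $A$ and $Y$ are coded as $\pm1$. In a balanced model, policy $s$ then has weight $1+\theta s_CA$.

### E.1 Realizing the linear forms

Let $p_h$ be probability weights, and let
$$u_h(s)=\theta\sum_ju_{hj}s_j,\qquad \sigma_h(s)=\sigma_{h0}+\theta\sum_j\sigma_{hj}s_j.$$
Assume that $|\sigma_{h0}|<1$ and
$$|\sigma_{h0}|+\sum_j(|u_{hj}|+|\sigma_{hj}|)\le1. \tag{13}$$
Choose $k_{hj}\ge0$ with $\sum_jk_{hj}=1$ and $(1-|\sigma_{h0}|)k_{hj}\ge|u_{hj}|+|\sigma_{hj}|$. The images are the pairs $(h,z)$ with $z=\pm1$, and one further image $*$. Define
$$P\{C=j,A=a,H=(h,z),Y=y\}=\frac{p_h}{16}\{k_{hj}(1+zy\sigma_{h0})+au_{hj}+azy\sigma_{hj}\},$$
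$$P\{C=j,A=a,H=*,Y=y\}=\frac18\sum_hp_h(k_{hj}-au_{hj}).$$

These numbers are nonnegative. Summing over images gives $\frac14\sum_hp_hk_{hj}$, which does not depend on $(a,y)$. The total mass is one, so the model is balanced. Drawing $H^a$ from $P(H\mid A=a,C,Y)$, independently of $A$, realizes Assumption 1.

Multiplying by $1+\theta s_ja$ and summing over $(j,a)$ gives
$$P_s\{H=(h,z),Y=y\}=\frac{p_h}8\{1+u_h(s)+zy\sigma_h(s)\}. \tag{14}$$
The label is uniform given $H=*$. If $u\equiv0$, the image law is the same for all policies.

From now on, take an instance of Proposition 3 and put $p_h=\nu_h/N$ and $\lambda=\theta\varepsilon/B$. The supremum of a linear form on the cube is the $\ell_1$ norm of its coefficients. This verifies (13) for each choice below.

In every case, $V(s)$ can be evaluated efficiently to any required precision. An algorithm that beats the gap between positive and negative instances therefore decides the problem in Proposition 3. Since $V$ is bounded, beating a fixed gap in expectation gives a constant success probability. Evaluating the output then yields a test with one-sided error.

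### E.2 Proof of Theorem 3

Set $\sigma_h=\lambda b_h$ and $u_h=-\theta'a_h$, where $\theta'=(1-\varepsilon)\theta$. At $s=0$ every posterior is uniform. The baseline loss is then constant, so $D\equiv0$.

Write $\chi=\mathbb E_s(Y\mid H)$. By (14), $\chi=z\sigma_h/(1+u_h)$ at the image $(h,z)$. The Bayes Brier risk is $\mathbb E_s(1-\chi^2)/2$, and hence
$$V(s)=\frac{\lambda^2}{4N}\sum_h\frac{\nu_hb_h^2}{1-\theta'a_h}. \tag{15}$$

In a positive instance, keep only the terms with $a_h=1$. Their weights sum to one. By the triangle inequality, the sum in (15) is at least
$$\frac{(1-\sqrt\varepsilon)^2}{1-\theta'}.$$
In a negative instance, split the terms according to whether $|a_h|\le\varepsilon$. By (8), the sum is at most
$$\frac{2/\pi+\varepsilon}{1-\varepsilon}+\frac{\varepsilon}{1-\theta}.$$
As $\varepsilon\to0$, the ratio of the second bound to the first tends to $(2/\pi)(1-\theta)=\alpha_\kappa$.

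For log loss, $V(s)=\mathbb E_s\Psi(\chi)$, where for $|\chi|\le1$,
$$\Psi(\chi)=\sum_{l\ge1}\frac{\chi^{2l}}{2l(2l-1)},\qquad \frac{\chi^2}2\le\Psi(\chi)\le\frac{\chi^2}2(1+\chi^2). \tag{16}$$
Since $|\chi|\le\theta\varepsilon/(1-\theta)$, the limiting gap is the same.

For the policy-invariant statements, take $u\equiv0$. The sum in (15) is then at least $(1-\sqrt\varepsilon)^2$ in a positive instance and at most $2/\pi+\varepsilon$ in a negative one. Widening the cube by a factor $c$ multiplies the latter bound by $c^2$. A gap remains for small $\varepsilon$ whenever $c^2<\pi/2$. □

### E.3 Proof of Theorem 4

Take $u\equiv0$ in both parts.

**Classification error.** Replace each index $h$ by two copies of half its weight, with signals $\lambda(b_h+\frac12)$ and $\lambda(b_h-\frac12)$. The Bayes error is $(1-\mathbb E_s|\chi|)/2$. The identity
$$\tfrac12\big(|b+\tfrac12|+|b-\tfrac12|\big)-\tfrac12=(|b|-\tfrac12)_+$$
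and (14) give
$$V(s)=\frac\lambda{4N}\sum_h\nu_h(|b_h|-\tfrac12)_+ .$$
In a positive instance, the sum is at least
$$\sum_h\nu_ha_h(b_h-\tfrac12)\ge\tfrac12-\sqrt\varepsilon.$$
In a negative instance, it is at most $\varepsilon$, by (8) and the inequality $(|b|-\frac12)_+\le b^2\mathbf 1\{|b|>\frac12\}$. The ratio tends to zero with $\varepsilon$.

**Logistic heads.** Set $\sigma_h=\lambda b_h$ and $\Lambda=N/(\lambda\varepsilon)$. Use the features $\phi(h,z)=z\mathbf e_h$ and $\phi(*)=0$, where the $\mathbf e_h$ are the standard basis vectors.

Add one group of mass $\lambda/(4\Lambda)$ and renormalize. In this group, $A$, $Y$ and $H$ are independent, and $A$ and $Y$ are uniform. The image equals a new value $h^\circ$ with probability $p_h$, and $\phi(h^\circ)=\Lambda\mathbf e_h$. The model remains balanced, and its image law remains policy-invariant.

The loss is $\log2+\log\cosh(\beta^T\phi)-Y\beta^T\phi$, and $\beta=0$ is optimal at the midpoint. The risk separates over the coordinates of $\beta$. Up to a positive factor that does not depend on $s$ or on the game instance, $V(s)$ equals
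$$\sum_h\nu_h\max_{\beta\in\mathbb R}\Big\{\lambda b_h\beta-\log\cosh\beta-\frac\lambda{2\Lambda}\log\cosh(\Lambda\beta)\Big\}. \tag{17}$$

The convex conjugate of $\log\cosh$ is $\Psi$, and
$$|\beta|-\frac{\log2}{\Lambda}\le\frac{\log\cosh(\Lambda\beta)}{\Lambda}\le|\beta|.$$
Each maximum in (17) therefore lies between $\Psi\{\lambda(|b_h|-\frac12)_+\}$ and that quantity plus $\lambda/\Lambda$.

In a positive instance, (16) and Jensen's inequality for the probability weights $\nu_ha_h$ bound (17) below by $\frac12\lambda^2(\frac12-\sqrt\varepsilon)^2$. In a negative instance, (16) and (8) bound it above by
$$\lambda^2\varepsilon+N\lambda/\Lambda=2\lambda^2\varepsilon.$$
The ratio again tends to zero with $\varepsilon$. □
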